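# Exact Cost and Optimal Diversity of Straggler Removal in Federated Client Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated learning (FL) needs clients that are both representative and fast. The FedCG framework looks for them with a loop: select $M$ clients greedily, delete the one that must compress its update most, and select again. However, it has not been known what this loop achieves or how long it must run. We answer both questions when client capabilities are i.i.d. and independent of the data. Suppose that the loop runs until every selected client is among the fastest fraction $p$. Its output then has expected approximation ratio $\min\{p,1-1/e\}$ against the best set of arbitrary clients, which is optimal. Its worst-case expected number of iterations is exactly

$$\frac1p\sum_{j=0}^{M-1}\binom{M-1}{j}\frac{\ln^j(1/p)}{j!}=e^{(2+o(1))\sqrt{M\ln(1/p)}},$$

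and independent isotropic gradients attain this value in the limit of high dimension and many clients. A change to the deletion rule gives the same output in at most $1+M\ln(1/p)$ expected iterations.

## I. Introduction

In FL [2], a parameter server (PS) trains a model by collecting updates from a few of its $N$ clients in each round. The chosen clients should represent the whole population, and they should be able to upload most of their updates on time. Jiang et al. [1] proposed FedCG to pursue both aims. It selects $M$ clients by greedy submodular maximization and assigns their compression ratios by a linear program. It then deletes the client with the smallest ratio from the candidate pool and repeats. The loop is stopped after $M$ iterations, so its length does not grow with $N$.

The loop is presented in [1] as a heuristic, and three features make it hard to analyze. *(1) Cascading reselection.* One deletion can change every later greedy choice and bring in new stragglers. *(2) Dependence on the past.* A client that has survived earlier iterations is no longer a fresh sample of the population. *(3) Permanent loss.* The classical greedy analysis [6] compares each choice with every member of an optimal set, and some of those members may have been deleted.

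We therefore ask: *how many iterations does the loop need to remove its stragglers, and how much diversity is left when it has done so?* Our contributions are as follows.

- We show that the first selected set within the fastest fraction $p$ has expected ratio $\min\{p,1-1/e\}$, and that no efficient method does better (Theorem 1). Excluding the slowest 36% of clients thus leaves the $1-1/e$ guarantee intact.
- We determine the worst-case expected number of iterations exactly, and show that random isotropic gradients attain it in the limit (Theorems 2 and 3). On these gradients, $M$ iterations raise the mean compression ratio by only $O(\ln M/\sqrt M)$ (Theorem 4). We also determine the dependence on $N$ up to logarithmic factors (Theorem 5).
- We give a deletion rule that reaches the same set in at most $1+M\ln(1/p)$ expected iterations (Theorem 6).

Section II discusses earlier work, and Section III states the model. Section IV analyzes the loop, and Section V gives the faster rule. Section VI evaluates the bounds numerically, and Section VII concludes.

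## II. Related Work

One line of work designs client selection rules. Balakrishnan et al. [3] introduced selection by facility location on gradients. Luo et al. [4] and Vardhan et al. [5] account for both data and latency by minimizing bounds on training time. FedCG [1] combines the objective of [3] with client-specific compression. We know of no earlier analysis of its deletion loop.

Another line studies greedy selection when elements are missing. If each element is kept with probability $p$, applying [6] to the sample gives ratio $p(1-1/e)$. The analysis of Feldman, Harshaw and Karbasi [7], [8] gives ratio $p$ for $p\le1/2$, even under a matroid constraint, and this is the bound used in recent work [9, Lemma A.1]. We borrow their device of deferring the sampling decisions. A new potential function then gives the tight ratio for every $p$ under a cardinality constraint. To our knowledge, ratio $1-1/e$ was not known for any fixed $p<1$. Stochastic greedy [10] is different, since it resamples at each step and loses no element permanently. McMeel and Yoshida [11] construct functions on which one deletion changes the whole greedy solution. We find such cascades in random instances and compute their cumulative cost.

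Our recurrence for the iteration count is of the kind that governs the Random-Facet simplex rule [12], [13], where the sum $\sum_j\binom nj/j!$ also appears. The proof of Theorem 6 is a standard backwards analysis [14].

## III. Preliminaries and Problem Formulation

### A. Client Selection and Gradient Compression

Consider one round with a set $\mathcal N$ of $N\ge M$ clients. Diversity is measured by a monotone submodular function $f$ with $f(\emptyset)=0$. We write $f(X\mid S)=f(S\cup X)-f(S)$, $S+n=S\cup\{n\}$, $x\vee y=\max\{x,y\}$ and $\mathrm{OPT}=\max_{|S|\le M}f(S)$.

FedCG derives $f$ from gradients $g_n\in\mathbb R^d$. If $D$ is their diameter, its objective is, up to an affine change,

$$f(S)=\sum_{n\in\mathcal N}\max_{i\in S}\big(D-\|g_n-g_i\|\big).$$

We call such an $f$ a *gradient instance*. Our guarantees hold for every monotone submodular $f$, while our lower bounds on iterations use gradient instances.

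For a pool $A\subseteq\mathcal N$, the set $\mathrm{Gr}(A)$ is built in $\min\{M,|A|\}$ steps. Each step adds the client of $A$ with the largest marginal gain, with ties broken by a fixed order.

Let $T$ be the time allowed for the round and $R$ the size of a full update. Let $T_n$ and $C_n$ be the computation time and upload speed of client $n$. The linear program of [1] separates over clients, and its solution is $\theta_n=C_n(T-T_n)/R$, clipped to $[0,1]$. In particular, the compression ratio $\theta_n$ does not depend on who else is selected.

**Assumption 1.** The ratios $\theta_n$ are i.i.d. and independent of $f$. Ties between them are broken by a uniformly random order that is fixed for the round.

Equivalently, $\theta_n=\vartheta(u_n)$, where $\vartheta$ is nonincreasing and the *slowness* values $u_n$ are independent and uniform on $[0,1]$. Assumption 1 is in force throughout.

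### B. The Deletion Loop

Starting from $A_1=\mathcal N$, iteration $i$ computes

$$S_i=\mathrm{Gr}(A_i),\qquad A_{i+1}=A_i\setminus\{\arg\max_{n\in S_i}u_n\}.$$

Algorithm 2 of [1] returns the set among $S_1,\dots,S_M$ with the largest total compression ratio.

### C. Problem Formulation

For $p\in(0,1]$, let $\mathcal N_p=\{n:u_n\le p\}$ be the set of *$p$-fast* clients. We let the loop continue until it has selected no other client:

$$\tau_p=\min\{i:S_i\subseteq\mathcal N_p\}.$$

Our aim is to find the worst-case values of $\mathbb E[f(S_{\tau_p})]/\mathrm{OPT}$ and $\mathbb E[\tau_p]$.

## IV. Convergence Analysis

### A. Diversity of the Final Set

**Lemma 1.** *We have $S_{\tau_p}=\mathrm{Gr}(\mathcal N_p)$ and $\tau_p\le1+|\mathcal N\setminus\mathcal N_p|$.*

*Proof.* No $p$-fast client is deleted before iteration $\tau_p$. This gives the bound and shows that $S_{\tau_p}\subseteq\mathcal N_p\subseteq A_{\tau_p}$. Removing unselected clients from a pool does not change any greedy choice. ∎

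Put $\rho=1-1/e$, $\lambda=\min\{p,\rho\}$ and $\kappa=\lambda/\rho\le1$. For integers $t\ge0$ and $k\ge1$, define

$$c(t,k)=\kappa\big(1-e^{-\min\{t/k,1\}}\big),\qquad c(t,0)=\lambda.$$

Then $0\le c\le\lambda\le p$, and $c(t,k)=\lambda$ whenever $t\ge k$.

**Lemma 2.** *For $t,k\ge1$,*

$$c(t,k)\le\tfrac1k+\big(1-\tfrac1k\big)c(t-1,k),\tag{1}$$

$$c(t,k)\le\tfrac pk+\big(1-\tfrac1k\big)\big[p\,c(t-1,k-1)+(1-p)\,c(t,k-1)\big].\tag{2}$$

*Proof.* Inequality (1) is immediate for $t>k$. For $t\le k$, its right side is at least $\kappa[1-(1-1/k)e^{-(t-1)/k}]\ge\kappa(1-e^{-t/k})$.

Inequality (2) is immediate for $t\ge k$, so let $t\le k-1$. Set $\Phi(t,k)=k(1-e^{-t/k})$ and

$$\alpha=1-\Phi(t,k)+\Phi(t-1,k-1),\qquad\beta=\Phi(t,k)-\Phi(t,k-1).$$

After multiplication by $k$, (2) reads $\kappa[p(1-\alpha)+(1-p)\beta]\le p$.

For $s\in[0,1]$, put $x_s=t/(k-1+s)$ and $z_s=(t-1+s)/(k-1+s)$. Both lie in $[0,1]$, and $z_s\ge sx_s$. Integrating the derivatives of $\Phi$ gives

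$$\alpha=\int_0^1z_se^{-z_s}ds\ge\frac1e\int_0^1sx_s\,ds,$$

$$\beta=\int_0^1\big[1-(1+x_s)e^{-x_s}\big]ds\le\frac{e-2}{e}\int_0^1x_s\,ds.$$

The last step uses the convexity of $1-(1+x)e^{-x}$ on $[0,1]$. The mean of $s$ under the density proportional to $x_s$ is smallest at $k=2$, because $(1+s)/(k-1+s)$ is nondecreasing in $s$. There it equals $1/\ln2-1>0.44>(e-2)/(e-1)$. Hence $\beta\le(e-1)\alpha$, that is, $(1-\rho)\beta\le\rho\alpha$.

If $p\ge\rho$, this gives $(1-p)\beta\le p\alpha$, as required. If $p<\rho$, note that $\alpha\le1/e$ and $\beta\le1-2/e$, so $p(1-\alpha)+(1-p)\beta$ increases with $p$. It is therefore at most $\rho$, and $\kappa\rho=p$. ∎

**Theorem 1.** *For every $f$, $M$ and $p$,*

$$\mathbb E[f(S_{\tau_p})]=\mathbb E[f(\mathrm{Gr}(\mathcal N_p))]\ge\min\{p,1-1/e\}\cdot\mathrm{OPT}.$$

*No algorithm that selects at most $M$ clients from $\mathcal N_p$ with polynomially many value queries guarantees a larger constant for all $f$ and $M$.*

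*Proof.* Run greedy on $\mathcal N$, but examine each proposed client before adding it. Accept the client if it is $p$-fast, and discard it permanently otherwise. This produces $\mathrm{Gr}(\mathcal N_p)$, and each examination succeeds with probability $p$ independently of the past.

Fix an optimal set $O$. In a given state, let $S$ be the accepted set and $O'$ the unexamined part of $O$. Put $t=M-|S|$, $k=|O'|$ and $r=f(O'\mid S)$. We show, by induction on the number of unexamined clients, that the expected future gain $V$ is at least $c(t,k)r$. This is trivial if $t=0$ or $k=0$.

Otherwise, let $n$ be the proposed client and $y=f(\{n\}\mid S)$. Submodularity gives $y\ge r/k$. The next value of $r$ is at least $r-y$. This follows from monotonicity if $n$ is accepted, and from submodularity if it is discarded.

If $n\notin O'$, discarding it leaves $t,k,r$ unchanged, so

$$V\ge(1-p)c(t,k)r+p\big[y+c(t-1,k)(r-y)\big].$$

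If $n\in O'$, then

$$V\ge py+\big[p\,c(t-1,k-1)+(1-p)\,c(t,k-1)\big](r-y).$$

Both bounds are nondecreasing in $y$, since $c\le p$. Substituting $y=r/k$ and applying (1) or (2) completes the induction. Initially $t\ge k$ and $r=\mathrm{OPT}$, which proves the guarantee.

For optimality, first take one zero gradient and $N-1$ orthonormal gradients. The zero client alone has value $\Omega(N)$, while any $M$ others have value $O(M)$. It is $p$-fast with probability $p$, so no ratio above $p$ is possible. Second, for each $\varepsilon>0$, no randomized algorithm with polynomially many value queries achieves $1-1/e+\varepsilon$ even when every element is available [15], [16]. ∎

### B. Upper Bound on the Number of Iterations

Define $W_0(\ell)=1$ and, for $m\ge1$,

$$W_m(\ell)=\frac1\ell\sum_{j=0}^{m-1}\binom{m-1}{j}\frac{\ln^j(1/\ell)}{j!}.$$

The sum is the Laguerre polynomial of degree $m-1$ evaluated at $\ln\ell$. The function $W_m(\ell)$ is nondecreasing in $m$ and nonincreasing in $\ell$. Termwise integration and Pascal's rule give

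$$\ell\,W_m(\ell)=\int_0^1W_{m-1}(\ell\vee v)\,dv.\tag{3}$$

For fixed $p<1$ and $s=\ln(1/p)$, we have

$$\ln W_m(p)=2\sqrt{ms}+O(\ln m).\tag{4}$$

Indeed, the sum is at most $\sum_j(ms)^j/(j!)^2\le e^{2\sqrt{ms}}$. Stirling's formula applied to the term $j=\lfloor\sqrt{ms}\rfloor$ gives the matching lower bound.

We describe the loop recursively. The *call* $(P,m,\ell)$ runs the loop on the remaining clients outside $P$, with objective $f(\cdot\mid P)$ and budget $m$, until its selection is $\ell$-fast. Thus $\tau_p$ is the length of the call $(\emptyset,M,p)$. A call with $m=0$ or with no candidates has length one.

**Lemma 3.** *In any other call, let $a$ be the first greedy choice. The call begins by performing the subcall $(P+a,\,m-1,\,\ell\vee u_a)$. It then ends if $u_a\le\ell$. Otherwise it deletes $a$ and restarts.*

*Proof.* Client $a$ remains the first choice until it is deleted. While another selected client has slowness above $\ell\vee u_a$, the call neither ends nor deletes $a$, so it agrees with the subcall. At the first iteration with no such client, either the selection is $\ell$-fast or $a$ is its slowest member and $u_a>\ell$. ∎

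**Theorem 2.** *For every $f$ and $N$, we have $\mathbb E[\tau_p]\le W_M(p)$.*

*Proof.* We prove a stronger statement by induction on the number of candidates. If their slowness values are independent, with $u_n$ uniform on $[0,b_n]$ for some $b_n\in(0,1]$, then the call $(P,m,\ell)$ has expected length at most $W_m(\ell)$. The cases with $m=0$ or no candidates are clear.

Use Lemma 3 and condition on $u_a=v$. The subcall has expected length at most $W_{m-1}(\ell\vee v)$.

Now condition also on the sequence of clients that the subcall deletes, and on their values. This sequence determines all of its selected sets. For a surviving candidate $n$, the conditioning says exactly that $u_n$ lies below the value deleted from each set containing $n$, and below $\ell\vee v$ if $n$ is in the last set. These are separate upper bounds. The surviving values are therefore again independent and uniform on intervals starting at zero, so a restart has expected length at most $W_m(\ell)$.

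The expected length of the call is thus at most the average over $[0,b_a]$ of

$$\phi(v)=W_{m-1}(\ell\vee v)+\mathbf 1\{v>\ell\}\,W_m(\ell).$$

By (3), the average of $\phi$ over $[0,1]$ is $W_m(\ell)$. Moreover, $\phi\le W_m(\ell)$ on $[0,\ell]$ and $\phi\ge W_m(\ell)$ on $(\ell,1]$. Its average over $[0,b_a]$ is therefore at most $W_m(\ell)$. ∎

### C. Isotropic Gradients Attain the Bound

Consider the following *tree model*. Take an ordered tree of depth $M$ in which every internal node has infinitely many children. Each non-root node is a separate client with its own slowness. A selection is the path that always follows the first undeleted child, so a deletion replaces all later choices by new clients.

Lemma 3 applies to this model. A call with target $\ell$ examines children until one is $\ell$-fast, which takes $1/\ell$ children on average. By Wald's identity, (3) and induction on the depth, $\mathbb E[\tau_p]=W_M(p)$. As in Lemma 1, the final path always follows the first $p$-fast child.

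We call gradients *isotropic* if they are independent and uniform on the unit sphere of $\mathbb R^d$. Adding a common mean or rescaling does not affect the loop.

**Lemma 4.** *Fix $M$ and $B$, and take isotropic gradients. As $d\to\infty$ and then $N\to\infty$, the joint law of the slowness values of $S_1,\dots,S_B$ converges in total variation to that of the tree model.*

*Proof.* Build a finite tree of depth $M$ as follows. If the path to a node carries the client set $P$, its children are the $B$ clients that greedy ranks highest given $P$. The sets $S_1,\dots,S_B$ follow first undeleted children in this tree, and the tree is independent of the $u_n$. It suffices to show that, with probability tending to one, no client occurs in it twice.

*Step 1: Gaussian scores.* Put $Z_{ni}=\sqrt{2d}\,(\sqrt2-\|g_n-g_i\|)$ for $n\ne i$. Given $P$, greedy ranks $b$ by $\sum_{n\notin P+b}\max_{i\in P+b}Z_{ni}$. As $d\to\infty$, the central limit theorem for the inner products shows that $(Z_{ni})_{n<i}$ converges to independent standard Gaussians. The matrices for which some resolution of ties produces a repeated client form a closed set. By the portmanteau theorem, we may therefore take $Z$ to be Gaussian.

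For $|P|<M$ and an independent standard Gaussian $z$, define

$$\psi_P(n,z)=z\vee\max_{a\in P}Z_{na},\qquad\xi_P(n,z)=\psi_P(n,z)-\mathbb E_z\psi_P(n,z),$$

with $\psi_\emptyset=z$. The variance $\sigma_P^2$ of $\xi_P(n,z)$ is positive and depends only on $|P|$. Define the score

$$Y_P(b)=\frac{1}{\sigma_P\sqrt{2N\ln N}}\sum_{n\notin P+b}\xi_P(n,Z_{nb}).$$

With probability tending to one, all $|Z_{ni}|\le3\sqrt{\ln N}$. On this event, greedy ranks clients by $Y_P(b)+o(1)$, and omitting a bounded number of rows $n$ changes any score by $o(1)$.

We need three facts about these scores.

(i) For $P\ne P'$, the correlation of $\xi_P(n,z)$ and $\xi_{P'}(n,z)$ lies in $[0,\omega]$, where $\omega<1$ depends only on $M$. It is nonnegative because both functions are centered and nondecreasing in $z$. It is not one because one of them depends on an entry $Z_{na}$ that the other does not involve. There are finitely many intersection patterns of $P$ and $P'$.

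(ii) The variances and covariances of these functions over $z$ are bounded and independent across rows $n\notin P\cup P'$. By Hoeffding's inequality, their sums are within $N^{2/3}$ of their means, except with probability $e^{-\Omega(N^{1/3})}$. These exceptions are negligible in the union bounds below.

(iii) Suppose that at most $N$ independent centered variables $X_n$ have uniformly bounded exponential moments and total variance $(v+o(1))N$, with $v>0$. Then, for fixed $x>0$,

$$\Pr\Big[\sum_nX_n\ge x\sqrt{2N\ln N}\Big]=N^{-x^2/v+o(1)}.\tag{5}$$

This is the usual moderate deviation estimate. It follows from the Gärtner–Ellis theorem [17], since $\ln\mathbb Ee^{tX_n}=t^2\mathrm{Var}(X_n)/2+O(|t|^3)$. It applies to scores conditionally on the columns in $P$, because $\xi_P$ is 1-Lipschitz in $z$.

*Step 2: Every node has a high score.* Fix a small $\varepsilon>0$, a set $P$, and a set $J$ of $\lceil N^{1-\varepsilon}\rceil$ other clients. Condition on the columns in $P$. The scores of the clients in $J$, summed only over rows outside $P\cup J$, are independent. By (5), each is at least $1-\varepsilon$ with probability $N^{-(1-\varepsilon)^2+o(1)}$. The expected number that reach this level is $N^{\varepsilon(1-\varepsilon)+o(1)}$, so the chance that fewer than $B$ do is superpolynomially small.

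By Gaussian concentration, the rows in $J$ change a given score by more than $\varepsilon$ with probability $e^{-\Omega(N^\varepsilon)}$. Take a union bound over all $P$. With probability tending to one, every node of the tree has score at least $1-3\varepsilon$ relative to its ancestors.

*Step 3: No client repeats.* Suppose that some client repeats, and choose two nodes with the same client $b$ and the least total depth. Let $P$ and $P'$ be the client sets of their proper ancestors. Neither set contains $b$. By minimality, distinct ancestors carry distinct clients. The two nodes have different parents, so $P\ne P'$.

List $P\cup P'$ as $a_1,\dots,a_k$ with ancestors first, where $k\le2M-2$. The number of possible ancestry patterns depends only on $M$. Fix a pattern and a tuple $(a_1,\dots,a_k,b)$, and omit the rows of this tuple. Its columns are then independent, and all the relevant scores must still be at least $x=1-4\varepsilon$.

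Reveal the columns in order. By (5), each $a_j$ meets its requirement with conditional probability $N^{-x^2+o(1)}$. For $b$ we need $Y_P(b)+Y_{P'}(b)\ge2x$. By (i), (ii) and (5) with $v\le2+2\omega$, this has probability at most $N^{-2x^2/(1+\omega)+o(1)}$. The expected number of such tuples is therefore at most

$$N^{\,k+1-x^2(k+2/(1+\omega))+o(1)}.$$

Since $\omega<1$, this tends to zero when $\varepsilon$ is small enough. ∎

**Theorem 3.** *For isotropic gradients, $\lim_{N\to\infty}\liminf_{d\to\infty}\mathbb E[\tau_p]=W_M(p)$. Hence $W_M(p)$ is exactly the supremum of $\mathbb E[\tau_p]$, both over gradient instances and over all $f$.*

*Proof.* By Lemma 4, $\mathbb E[\min\{\tau_p,B\}]$ converges to its value in the tree model. That value increases to $W_M(p)$ as $B\to\infty$. Theorem 2 gives the reverse inequality. ∎

A large expectation could be caused by rare events. The next theorem shows that slow progress is typical, and it covers the set that FedCG actually returns.

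**Theorem 4.** *Let $B\ge2$ and $q=\lceil6\ln B\rceil\le M$. Put $h=\lfloor M/q\rfloor$ and $\eta=q/h\le2q^2/M$. Take isotropic gradients with $N$, and then $d$, sufficiently large. With probability at least $1-3/B$, every $i\le B$ satisfies*

$$\max_{n\in S_i}u_n>e^{-\eta},\qquad\frac1M\sum_{n\in S_i}\theta_n\le\mathbb E[\theta_1]+\sqrt\eta.$$

*Proof.* By Lemma 4, it suffices to bound the failure probability by $2/B$ in the tree model. Let $\tau(k,\ell)$ be the number of iterations for depth $k$ and target $\ell$.

Consider depth $k+h$ and target $\ell'=\ell e^{-1/h}$. Let $a$ be the node at depth $h$ reached by always taking the first $\ell$-fast child, and define $a'$ likewise for $\ell'$. Both depend only on the top $h$ levels, and $\Pr[a=a']=(\ell'/\ell)^h=1/e$.

The loop visits both nodes, and its subcalls there have targets at most $\ell$. Lowering a target cannot shorten a call. So $\tau(k+h,\ell')$ is at least one copy of $\tau(k,\ell)$, and at least the sum of two independent copies if $a\ne a'$. Using $1/(x+y)\le(1/x+1/y)/4$, we get

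$$\mathbb E\frac1{\tau(k+h,\ell')}\le\frac{1+1/e}{2}\,\mathbb E\frac1{\tau(k,\ell)}\le e^{-1/3}\,\mathbb E\frac1{\tau(k,\ell)}.$$

Apply this $q$ times, starting from $\tau(M-qh,1)=1$. Markov's inequality gives $\Pr[\tau(M,e^{-\eta})\le B]\le Be^{-q/3}\le1/B$. This proves the first claim.

When the first claim holds, every client deleted in the first $B$ iterations has slowness above $e^{-\eta}$. A path that skips $c_j$ earlier children at level $j$ can then be selected only if all the skipped children are that slow. This has probability $(1-e^{-\eta})^{\sum_jc_j}$ and is independent of the values on the path. These probabilities sum to $e^{\eta M}$ over all paths. By Hoeffding's inequality, a fixed path violates the second claim with probability at most $e^{-2\eta M}$. The total is at most $e^{-\eta M}\le e^{-q^2}\le1/B$. ∎

**Remark:** With $B=M$ large, the mean ratio of the set returned by FedCG exceeds that of a random client by only $O(\ln M/\sqrt M)$. A constant improvement takes $e^{\Omega(\sqrt M)}$ iterations.

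### D. Dependence on the Number of Clients

Lemma 1 and Theorem 2 give $\mathbb E[\tau_p]\le\min\{N+1,W_M(p)\}$. This is nearly tight for all $N\ge4M$.

**Theorem 5.** *Fix $p\in(0,1)$. There is $c_p>0$ such that, for all $N\ge4M$, some gradient instance with $N$ clients has*

$$\mathbb E[\tau_p]\ge c_p\,\frac{\min\{N,W_M(p)\}}{\ln^6N}.$$

*Proof.* For $1\le m\le M$, put $W=W_m(p)$, $B=\lceil mW\rceil$ and $L=\lceil2mB/p\rceil$. We build an instance with at most $7mL+3M$ clients and $\mathbb E[\tau_p]\ge W/4$.

*Step 1: The instance.* The *main* clients form layers $V_1,\dots,V_m$ of size $L$ and a layer $V_{m+1}$ of size $L+M$. Let $V_0$ consist of a fictitious root $a_0$. For $1\le j\le m$, each $a\in V_{j-1}$ has a ranking of $V_j$. Let $w(a,b)\in(0,1)$ be the rank of $b$ divided by $L+1$.

Put $\Lambda=4(m+2)L$. We add auxiliary clients and define a symmetric similarity $s$, which is zero except as follows.

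- Each layer $V_j$ with $1\le j\le m$ has a hub, with similarity $m+1$ to all its members.
- Each $a\in V_j$ with $1\le j<m$ has a link, with similarity $1$ to $a$ and $w(a,b)$ to each $b\in V_{j+1}$.
- Each main client $b\in V_j$ has two private neighbors with equal similarity to it. That similarity is chosen so that the total similarity of $b$ is $\Lambda-j$, less $w(a_0,b)$ when $j=1$.

All similarities are nonnegative, and every auxiliary client has total similarity at most $\Lambda/2$. There are at most $7mL+3M$ clients, and more can be added with zero similarity.

Choose gradients with $\|g_n-g_i\|=1-\varepsilon s(n,i)$ for $n\ne i$. They exist for small $\varepsilon>0$, because the Gram matrix with diagonal $1/2$ and other entries $[1-(1-\varepsilon s(n,i))^2]/2$ is then positive definite. The diameter is $D=1$.

Write the marginal gain of a client $b$, given a set $S$ of main clients, as $1+\varepsilon G(b)$. An auxiliary client has $G(b)\le\Lambda/2$. A main client has $G(b)=\sum_y[s(y,b)-\max_{a\in S}s(y,a)]_+$, where the sum is over auxiliary clients and an empty maximum is zero. For $S=\{a_1,\dots,a_i\}$ with $a_j\in V_j$ and $i\le m$, this gives:

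- $G(b)\le\Lambda-m-2$ on $V_1,\dots,V_i$;
- $G(b)=\Lambda-i-1-w(a_i,b)$ on $V_{i+1}$, if $i<m$;
- $G(b)=\Lambda-j$ on every other layer $V_j$.

Suppose that fewer than $L$ clients have been deleted. Greedy then picks $a_1,\dots,a_m$, where $a_j$ is the first undeleted client in the ranking of $a_{j-1}$. It fills the remaining places from $V_{m+1}$.

*Step 2: Random rankings.* Generate each ranking as the order of first appearance in an independent infinite list of uniform draws from its layer. Reveal entries only when greedy needs them, and reveal $u_a$ when $a$ first appears. Put $\delta=B/L$ and $\gamma=1-\delta/p\ge1-1/(2m)$.

For $0\le k\le m$, call a moment *$k$-fresh* if three conditions hold. A call with prefix $a_1,\dots,a_{m-k}$ and target $\ell\ge p$ is starting or restarting. Fewer than $B$ iterations are complete. Finally, if $k\ge1$, all revealed entries in the list of $a_{m-k}$ have been deleted.

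Let $X$ count the remaining iterations of this call that are among the first $B$ overall. Let $I$ indicate that iteration $B$ is one of them, and put $Y=X+kWI$. We claim that

$$\mathbb E[Y\mid\text{history}]\ge\gamma^kW_k(\ell).\tag{6}$$

For $k=0$, this holds because $X\ge1$. We use induction on $k$, and for each $k$ downward induction on the number of completed iterations.

Every client of the next layer that has already appeared was selected in a completed iteration, so there are fewer than $B$ of them. The next list entry is therefore new with probability at least $1-\delta$. If it is not new, we use only $Y\ge0$.

If it is new, its slowness $v$ is uniform and its subcall starts $(k-1)$-fresh. Let $Y'$ be the variable of that subcall, so $Y\ge Y'$. When $v>\ell$, there are two cases. If the subcall contains iteration $B$, then $Y-Y'=W$. Otherwise the restart is $k$-fresh, with more completed iterations, and $Y-Y'$ is its variable. In both cases, $Y-Y'$ has conditional mean at least $\gamma^kW_k(\ell)$. By (3),

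$$\mathbb E[Y\mid\text{history}]\ge(1-\delta)\,\gamma^{k-1}W_k(\ell)\,[\ell+(1-\ell)\gamma].$$

Since $(1-\delta)[1-(1-\ell)\delta/p]\ge1-\delta/p=\gamma$, this proves (6).

At the start of the loop, $k=m$ and $Y\le2\tau_p$, because $mW\le B$. Hence $\mathbb E[\tau_p]\ge\gamma^mW/2\ge W/4$. Some fixed choice of rankings achieves this bound.

*Step 3: The choice of $m$.* We have $7mL\le K_pm^3W_m(p)$ for a constant $K_p$. Take the largest $m\le M$ with $K_pm^3W_m(p)\le N/4$, so that the instance fits within $N$ clients. If there is no such $m$, then $N$ is bounded and $\tau_p\ge1$ suffices. If $m=M$, we are done. Otherwise, (3) gives

$$W_m(p)\ge pW_{m+1}(p)>\frac{pN}{4K_p(m+1)^3},$$

and (4) gives $m=O(\ln^2N)$. ∎

**Remark:** In the worst case, the number of iterations needed to remove stragglers grows almost linearly with $N$, until $N$ reaches $e^{\Theta(\sqrt M)}$.

## V. Algorithm Design

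The loop is slow because a replacement may be slower than the client just deleted. By Lemma 1, a PS that has already chosen $p$ can simply run greedy once on $\mathcal N_p$. A PS that wants to compare successive selections, as FedCG does, can use the following rule.

**Algorithm 1: Threshold deletion**

1. Set $A\leftarrow\mathcal N$.
2. Compute and record $S\leftarrow\mathrm{Gr}(A)$.
3. If $S\subseteq\mathcal N_p$, return $S$ and its compression ratios.
4. Delete from $A$ every client at least as slow as the slowest member of $S$, and go to Line 2.

The PS does not need to know $\vartheta$. It can rank the clients by $\theta_n$ and assign them the order statistics of $N$ independent uniform variables.

**Theorem 6.** *Algorithm 1 records exactly the sets $\mathrm{Gr}(\mathcal N_\ell)$ for $p\le\ell\le1$, and it returns $S_{\tau_p}$. Its expected number of iterations is at most $1+M\ln(1/p)$. Each returned client has expected compression ratio $\frac1p\int_0^p\vartheta(u)\,du$.*

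*Proof.* Let $\ell_0=1$, and let $\ell_i$ be the largest slowness in the $i$th recorded set, or zero if that set is empty. As in Lemma 1, this set equals $\mathrm{Gr}(\mathcal N_\ell)$ for $\ell_i\le\ell<\ell_{i-1}$. This proves the first statement.

Given the first $i$ pools and $\ell_0,\dots,\ell_{i-1}$, the values in the $i$th pool are independent and uniform on $[0,\ell_{i-1})$. Hence $\ln(\ell_{i-1}/\ell_i)$ is exponential with rate $|S|\le M$. The number of $i\ge1$ with $\ell_i>p$ is therefore dominated by a Poisson variable of mean $M\ln(1/p)$.

Finally, the output depends on the slowness values only through $\mathcal N_p$. Given that set, the values of its members are uniform on $[0,p]$. ∎

## VI. Performance Evaluation

Table I evaluates our formulas at $p=1/2$; it does not report training experiments. For comparison, it includes additive $f$, where no cascade occurs. In that case the loop deletes exactly the slow clients ranked before the $M$th fast one, so $\mathbb E[\tau_p]\to1+M(1-p)/p$ as $N\to\infty$.

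**Table I. Expected iterations to select only clients from the faster half**

| $M$ | 10 | 20 | 30 | 50 |
|---|---|---|---|---|
| Deletion loop, additive $f$, $N\to\infty$ | 11 | 21 | 31 | 51 |
| Deletion loop, worst case and isotropic limit | 43.9 | 334 | 1,624 | 20,527 |
| Algorithm 1, upper bound for every $f$ | 7.9 | 14.9 | 21.8 | 35.7 |

A budget of $M$ iterations is thus of the right order when clients do not interact, but falls far short when reselection cascades. The gap requires a large population. With the 30 or 100 clients used in [1], Lemma 1 caps the expectation at 16 or 51, so our results do not conflict with the measurements reported there.

## VII. Conclusion

We analyzed the loop by which FedCG couples client selection with gradient compression. When run until all selected clients are $p$-fast, it attains the optimal ratio $\min\{p,1-1/e\}$. Its worst-case expected length is exactly $W_M(p)$, and isotropic gradients attain that length in the limit. Threshold deletion reaches the same set in at most $1+M\ln(1/p)$ expected iterations. These results concern the selection objective in one round, rather than the final training loss, and they assume that capabilities are independent of the data.

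## References

[1] Z. Jiang, Y. Xu, H. Xu, Z. Wang, and C. Qian, "Adaptive control of client selection and gradient compression for efficient federated learning," arXiv:2212.09483, 2022.

[2] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," AISTATS, 2017.

[3] R. Balakrishnan, T. Li, T. Zhou, N. Himayat, V. Smith, and J. Bilmes, "Diverse client selection for federated learning via submodular maximization," ICLR, 2022.

[4] B. Luo, W. Xiao, S. Wang, J. Huang, and L. Tassiulas, "Tackling system and statistical heterogeneity for federated learning with adaptive client sampling," IEEE INFOCOM, 2022.

[5] H. Vardhan, X. Yu, T. Rosing, and A. Mazumdar, "Client selection in federated learning with data heterogeneity and network latencies," arXiv:2504.01921, 2025.

[6] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher, "An analysis of approximations for maximizing submodular set functions—I," Math. Program., vol. 14, 1978.

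[7] M. Feldman, C. Harshaw, and A. Karbasi, "Greed is good: Near-optimal submodular maximization via greedy optimization," COLT, 2017.

[8] C. Harshaw, E. Kazemi, M. Feldman, and A. Karbasi, "The power of subsampling in submodular maximization," arXiv:2104.02772, 2021.

[9] D. Joyce, "A refined analysis for matroid secretary with submodular objectives," arXiv:2610.11516, 2026.

[10] B. Mirzasoleiman, A. Badanidiyuru, A. Karbasi, J. Vondrák, and A. Krause, "Lazier than lazy greedy," AAAI, 2015.

[11] C. McMeel and Y. Yoshida, "Sensitivity analysis of submodular function maximization," arXiv:2010.04281, 2020.

[12] J. Matoušek, M. Sharir, and E. Welzl, "A subexponential bound for linear programming," Algorithmica, vol. 16, 1996.

[13] B. Gärtner, "The Random-Facet simplex algorithm on combinatorial cubes," Random Struct. Algorithms, vol. 20, 2002.

[14] R. Seidel, "Backwards analysis of randomized geometric algorithms," in New Trends in Discrete and Computational Geometry, Springer, 1993.

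[15] G. L. Nemhauser and L. A. Wolsey, "Best algorithms for approximating the maximum of a submodular set function," Math. Oper. Res., vol. 3, 1978.

[16] J. Vondrák, "Symmetry and approximability of submodular maximization problems," SIAM J. Comput., vol. 42, 2013.

[17] A. Dembo and O. Zeitouni, Large Deviations Techniques and Applications, 2nd ed., Springer, 1998.
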